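\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[A Universal Stability Threshold]{On a Universal Stability Threshold for Queues with Infinite Mean Inter-Arrival Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The mixed time-changed Erlang queue has iid inter-arrival times and iid service times, both of infinite mean, and the dependence between them can keep it stable. We determine, apart from a critical case, when any dependence can have this effect. For an arbitrary inter-arrival law of infinite mean and an arbitrary service law, we define a load $\rho$ by a series test. If $\rho<1$ then some jointly stationary coupling of the two iid sequences makes every non-idling system of unit speed servers stable at arrival epochs, even if it has only one server. If $\rho>1$ then every such coupling makes every such system unstable, even if it has infinitely many servers. Thus, the threshold does not depend on the number of servers, the discipline or the routing. No regularity of the tails is assumed. For the laws of an Erlang queue time-changed by any clock of infinite mean, the load is the classical ratio $\lambda/\mu$.
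\end{abstract}
\maketitle

\section{Introduction}
An Erlang queue with arrival rate $\lambda$, $k$ phases and mean service time $1/\mu$ has a steady state when its load $\lambda/\mu$ is less than one. Loynes (1962) showed that the ratio of means gives the stability threshold of a single server for every stationary ergodic input with finite means. For larger systems, the threshold depends on the number of servers (see Kiefer and Wolfowitz (1955)), on the structure of the network (see Baccelli and Foss (1995)) and even on the discipline (see Rybko and Stolyar (1992)).

In fractional queues, both means are infinite. Cahoy {\it et al.} (2015) introduced the fractional $M/M/1$ queue and Ascione {\it et al.} (2020) its Erlang version. Pote and Kataria (2025) ran the Erlang queue on the inverse of a mixed stable subordinator. They showed that its inter-arrival times are independent and identically distributed (iid), that its service times are iid, and they noted that arrivals and services need not be independent of each other. Butt {\it et al.} (2023) pointed out that a substitute for the load is needed in such models. They, and later Ascione and Caputo (2026), classified the regimes of several particular Mittag-Leffler queues by recurrence or by scaling limits.

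The dependence noted by Pote and Kataria (2025) is decisive. A time change preserves the order of events, so the queue length seen by arrivals is tight for $\lambda<\mu$. If the same two sequences are made independent then, by the test of Erickson (1973), the queue is not stable for any $\lambda$ and $\mu$. This raises the following question. Given an inter-arrival law $F$ of infinite mean and a service law $G$, can some dependence between the two iid sequences make the queue stable, and how many servers does it need?

In this paper, we answer it for all such $F$ and $G$ outside a critical case. Let $F^{*n}$ be the $n$-fold convolution of $F$. We define the {\it load} as
\begin{equation}\label{load}
\rho=\inf\Big\{r>0:\sum_{n=1}^{\infty}\frac{\delta_{n}(r)}{n}<\infty\Big\},\quad
\delta_{n}(r)=\sup_{x\in\mathbb{R}}\big(F^{*\lceil rn\rceil}(x)-G(x)^{n}\big),
\end{equation}
with $\inf\emptyset=\infty$. We prove that one server suffices under a suitable stationary dependence if $\rho<1$, and that infinitely many servers do not suffice under any stationary dependence if $\rho>1$. Here, stability refers to the queue length and the workload at arrival epochs. No claim is made for $\rho=1$.

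The closest earlier criteria are those of Spitzer (1956) and Erickson (1973). They decide the stability of a single server when the pairs formed by a service time and the next inter-arrival time are iid with a given joint law. The series in \eqref{load} is modelled on Spitzer's: $\delta_{n}(r)$ is the least possible probability that the longest of $n$ services exceeds the sum of $\lceil rn\rceil$ inter-arrival times. However, iid pairs do not always reach the threshold (see Example \ref{expairs}). Our coupling is built on dyadic blocks, a device familiar from Koml\'os {\it et al.} (1975), but it changes only a summable fraction of the blocks from level to level.

The rest of the paper proceeds as follows. We first fix the class of systems and record some inequalities. Next, we state the main theorem and prove its instability part. For the stability part, we pass from maxima of service times to their sums, match blocks of services with blocks of inter-arrival times, and then rearrange the latter so that they come after the work assigned to them. At the end, we compute the load for time-changed Erlang queues and give two examples.

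\section{Preliminaries}
Throughout, $F$ and $G$ are distribution functions on $[0,\infty)$ with tails $\bar F$ and $\bar G$, and $F$ has infinite mean. For $T\sim F$ and $S\sim G$, let $\ell_{F}(x)=\E(T\wedge x)$ and $\ell_{G}(x)=\E(S\wedge x)$. The letter $C$ denotes constants whose values may change.

\subsection{Couplings and service systems}
A {\it stationary coupling} is a stationary sequence $\{(S_{i},T_{i})\}_{i\in\mathbb{Z}}$ in which the $S_{i}$ are iid with law $G$ and the $T_{i}$ are iid with law $F$. Let $t_{0}=0$ and $t_{i+1}=t_{i}+T_{i}$, $i\in\mathbb{Z}$. Customers $0,1,2,\dots$ enter an empty system at times $t_{0},t_{1},t_{2},\dots$, and customer $i$ leaves on receiving $S_{i}$ units of service.

By a {\it service system} we mean any mechanism that serves each customer at rate at most one, and works at total rate at least one whenever a customer is present. This covers any number of unit speed servers and any non-idling discipline. It also covers networks, with $S_{i}$ the total requirement of customer $i$ along its route.

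Let $\mathcal{N}_{n}$ be the number of customers $i<n$ present at time $t_{n}$ and let $\mathcal{W}_{n}$ be their remaining work. The system is {\it stable} if $\{\mathcal{N}_{n}\}$ and $\{\mathcal{W}_{n}\}$ are tight, and {\it unstable} if both tend to infinity in probability.

\begin{lemma}\label{reduce}
Fix a stationary coupling. If $\sum_{i=-n}^{-1}(S_{i}-T_{i})\to-\infty$ almost surely then every service system is stable. If $\sup_{i<0}(t_{i}+S_{i})=\infty$ almost surely then every service system is unstable.
\end{lemma}
\begin{proof}
The bound on the total rate gives $\mathcal{W}_{n}\leq\max_{0\leq l\leq n}\sum_{i=l}^{n-1}(S_{i}-T_{i})$. If $l_{n}$ is the largest maximizer then $\mathcal{W}_{l_{n}}=0$, and so $\mathcal{N}_{n}\leq n-l_{n}$. Under the first hypothesis, stationarity shows that the maximum and $n-l_{n}$ converge in law to finite limits.

The bound on individual rates gives $\mathcal{W}_{n}\geq\max_{0\leq i<n}(t_{i}+S_{i}-t_{n})$ and $\mathcal{N}_{n}\geq\#\{0\leq i<n:t_{i}+S_{i}>t_{n}\}$. Under the second hypothesis, both lower bounds tend to infinity in probability, again by stationarity.
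\end{proof}

\subsection{Some inequalities}
Let $A_{m}=T_{1}+\dots+T_{m}$. On stopping the sum at its first passage over $z$, we get the inequality of Hoffmann-J{\o}rgensen (1974):
\begin{equation}\label{HJ}
\Pr(A_{m}>y+2z)\leq m\bar F(y)+\Pr(A_{m}>z)^{2},\quad y,z\geq0.
\end{equation}
If $0<\eta<1$ and $m\ell_{F}(x)\leq\eta x/2$ then the Markov and Chebyshev inequalities for $\sum(T_{i}\wedge x)$ give
\begin{equation}\label{cheb}
\Pr(A_{m}>\eta x)\leq\min\Big\{\frac{m\ell_{F}(x)}{\eta x},\frac{4m\E((T\wedge x)^{2})}{\eta^{2}x^{2}}\Big\}.
\end{equation}
Also, with $p=\Pr(A_{n}>x)$, we have
\begin{equation}\label{gain}
\Pr(A_{n+m}>x)\geq p+\frac{p(1-p)}{\lceil n/m\rceil}.
\end{equation}
Indeed, let $E_{i}=\{T_{im+1}+\dots+T_{im+n}>x\}$ and $l=\lceil n/m\rceil$. Then, $p(1-p)=\Pr(E_{l}\setminus E_{0})\leq l\Pr(E_{1}\setminus E_{0})$, and $E_{0}\cup E_{1}\subset\{A_{n+m}>x\}$.

We also use the following fact (see Strassen (1965)). If $\Pr(X>x)\leq\Pr(X'>x)+\eps$ for all $x$ then $X$ and $X'$ can be coupled with $\Pr(X>X')\leq\eps$. When $X$ and $X'$ are functions of random vectors, this coupling extends to the vectors by conditioning.

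\subsection{Time-changed Erlang queue}\label{tc}
Let $\{D(t)\}_{t\geq0}$ be a subordinator with $\E(e^{-zD(t)})=e^{-t\phi(z)}$. We call it a clock. The mixed stable clock has
\begin{equation}\label{mixed}
\phi(z)=c_{1}z^{\alpha_{1}}+c_{2}z^{\alpha_{2}},\quad 0<\alpha_{2}<\alpha_{1}<1,\ c_{1}\geq0,\ c_{2}>0.
\end{equation}
Time-changing an independent Erlang queue by the inverse of $D$ moves an event from time $t$ to time $D(t)$. Hence, $T\overset{d}{=}D(\tau)$ and $S\overset{d}{=}D(\sigma)$, where $\tau$ is exponential with rate $\lambda$ and $\sigma$ is Erlang with $k$ phases and mean $1/\mu$. That is,
\begin{equation}\label{erl}
\E(e^{-zT})=\frac{\lambda}{\lambda+\phi(z)},\quad \E(e^{-zS})=\Big(\frac{k\mu}{k\mu+\phi(z)}\Big)^{k}.
\end{equation}
For the clock \eqref{mixed}, these laws were obtained by Pote and Kataria (2025). If $\lambda<\mu$ then the Erlang queue in equilibrium, seen from an arrival and run on a two-sided clock, yields a stationary coupling of them.

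\section{The Universal Stability Threshold}
In this section, we prove the following result and then apply it.
\begin{theorem}\label{main}
Let $F$ have infinite mean, let $G$ be arbitrary and let $\rho$ be given by \eqref{load}.

\noindent(i) If $\rho>1$ then every service system is unstable under every stationary coupling.

\noindent(ii) If $\rho<1$ then there is a stationary coupling under which every service system is stable.
\end{theorem}

\subsection{Instability above the threshold}
The next lemma says that long intervals of disagreement can account for only a small difference between two Bernoulli sequences.
\begin{lemma}\label{tree}
Let $\xi$ and $\zeta$ be random vectors in $\{0,1\}^{2^{M}}$, each with iid coordinates, whose success probabilities are $p+h$ and $p$, respectively, where $h>0$. If a random family $\mathcal{I}$ of intervals covers $\{i:\xi_{i}>\zeta_{i}\}$ then
\begin{equation*}
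2^{M}h\leq\E\sum_{I\in\mathcal{I}}\big(42|I|^{3/4}+16h|I|\big).
\end{equation*}
\end{lemma}
\begin{proof}
Let $\E_{\theta}$ refer to iid coordinates with success probability $\theta$, and let $b_{m}=3\cdot2^{3m/4}+h2^{m}$. We define $\Psi_{m}$ on $\{0,1\}^{2^{m}}$ recursively. Let $\Psi_{0}$ be the identity. For $m\geq1$, let $\Sigma_{m}$ be the sum of the values of $\Psi_{m-1}$ on the two halves, and let $\Psi_{m}$ be the point of $[\E_{p}\Sigma_{m}-b_{m},\E_{p}\Sigma_{m}+b_{m}]$ nearest to $\Sigma_{m}$.

These functions are nondecreasing, and one coordinate changes them by at most one. So, for $p\leq\theta\leq p+h$, we have $0\leq\E_{\theta}\Sigma_{m}-\E_{p}\Sigma_{m}\leq h2^{m}$. Also, $\mathrm{Var}_{\theta}\Sigma_{m}\leq2^{m}/4$ by the Efron--Stein inequality (see Boucheron {\it et al.} (2013)). Thus,
\begin{equation*}
{\Pr}_{\theta}(|\Sigma_{m}-\E_{p}\Sigma_{m}|>b_{m}-1)\leq2^{-m/2}/16.
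\end{equation*}
With probability at least $1/2$, this event fails on all dyadic blocks containing a given coordinate, and then flipping that coordinate changes $\Psi_{M}$ by exactly one. The derivative of $\E_{\theta}\Psi_{M}$ in $\theta$ is the sum of the expected effects of the flips (the Margulis--Russo formula). Hence, $\E\Psi_{M}(\xi)-\E\Psi_{M}(\zeta)\geq2^{M}h/2$.

An interval $I$ is covered by at most two dyadic blocks of a length $2^{m}<2|I|$. So, changes inside $I$ alter $\Psi_{M}$ by at most $4b_{m}\leq21|I|^{3/4}+8h|I|$. As $\Psi_{M}(\xi)\leq\Psi_{M}(\xi\vee\zeta)$, and $\xi\vee\zeta$ differs from $\zeta$ only inside the intervals of $\mathcal{I}$, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
By Lemma \ref{reduce}, it suffices to show that $\rho\leq1$ whenever $\sup_{i<0}(t_{i}+S_{i})$ is finite with positive probability. This event is shift invariant and iid sequences are ergodic. So, conditioning on it gives another stationary coupling, and we may assume that it has probability one. Let
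\begin{equation*}
R_{l}=\min\{q\geq0:t_{i}+S_{i}\leq t_{l+q}\text{ for all }i\leq l\}.
\end{equation*}
This sequence is finite and stationary, and $l+R_{l}$ is nondecreasing.

Fix $1<r\leq2$, $n\geq1$ and $x$ such that $h=F^{*N}(x)-G(x)^{n}>0$, where $N=\lceil rn\rceil$. Let $\xi_{i}$ and $\zeta_{i}$ be the indicators of
\begin{equation*}
\max_{iN<l\leq iN+n}S_{l}>x\quad\text{and}\quad\sum_{iN<l\leq(i+1)N}T_{l}>x,
\end{equation*}
respectively. Each is an iid sequence, and their means differ by $h$. If $\xi_{i}>\zeta_{i}$ then $i$ belongs to $K=\{i:R_{iN+n}>N-n\}$. As $l+R_{l}$ is nondecreasing, each $i\in K$ begins a string of at least $\max\{1,R_{iN+n}/N-1\}\geq R_{iN+n}/(2N)$ consecutive elements of $K$. Let $\mathcal{I}$ consist of the maximal intervals in $K\cap[1,2^{M}]$. On treating the last one separately, we get
\begin{equation*}
\sum_{I\in\mathcal{I}}|I|^{3/4}\leq2^{3M/4}+\sum_{i\in K\cap[1,2^{M}]}(2N/R_{iN+n})^{1/4}.
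\end{equation*}
By using Lemma \ref{tree} and letting $M\to\infty$, we obtain
\begin{equation*}
h\leq42\,\E\big((4n/R_{0})^{1/4};R_{0}>(r-1)n\big)+16h\Pr(R_{0}>(r-1)n).
\end{equation*}
For large $n$, the last term is at most $h/2$. So, $\delta_{n}(r)$ is at most twice the first term. Since $R^{-1/4}\sum_{n<R/(r-1)}n^{-3/4}\leq4(r-1)^{-1/4}$ for every $R>0$, the series in \eqref{load} converges. Thus, $\rho\leq1$.
\end{proof}

\subsection{From maxima to sums}
The load involves only the longest of $n$ services. Here, we show that it also controls their sum. This is where the infinite mean of $F$ is needed.
\begin{lemma}\label{window}
For $r>\rho$, there are $v_{0}>0$ and a summable sequence $\{\eps_{j}\}_{j\geq0}$ such that
\begin{equation}\label{H}
\Pr(A_{m}>x)\geq\min\{v_{0},m\bar G(x)/r\}-\eps_{j},\quad 2^{j}\leq m<2^{j+1},\ x\in\mathbb{R}.
\end{equation}
\end{lemma}
\begin{proof}
Take $\rho<r_{0}<r_{1}<r$. For large $j$, choose $n\in[m/r_{1},m/r_{0}]$ that minimizes $\delta_{n}(r_{0})$. Then, $\delta_{n}(r_{0})\leq\eps_{j}$, where $\eps_{j}$ is a constant times the sum of $\delta_{l}(r_{0})/l$ over $2^{j}/r_{1}\leq l\leq2^{j+1}/r_{0}$. This sequence is summable, and $\Pr(A_{m}>x)\geq1-e^{-m\bar G(x)/r_{1}}-\eps_{j}$. Now, choose $v_{0}<1$ such that $1-e^{-wr/r_{1}}\geq w$ on $[0,v_{0}]$, and take $\eps_{j}=1$ for the remaining $j$.
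\end{proof}

\begin{proposition}\label{bounds}
The load satisfies
\begin{equation}\label{sandwich}
\limsup_{y\to\infty}\frac{\ell_{G}(y)}{\ell_{F}(y)}\leq\rho\leq\limsup_{y\to\infty}\frac{\bar G(y)}{\bar F(y)}.
\end{equation}
In particular, if $\bar G(y)/\bar F(y)$ has a limit in $[0,\infty]$ then $\rho$ equals that limit.
\end{proposition}
\begin{proof}
If $r$ exceeds the right side then $F(x)^{r}\leq G(x)$ beyond some $x_{0}$. As $F^{*m}(x)\leq F(x)^{m}$, we get $\delta_{n}(r)\leq F(x_{0})^{rn}$, which proves the upper bound.

For the lower bound, let $r>\rho$, $0<\eta<1/4$ and $0<\theta<\min\{v_{0},\eta\}/2$. The function $x/\ell_{F}(x)$ is nondecreasing and unbounded. Let $I_{j}=\{x>0:2^{j}\leq\theta x/\ell_{F}(x)<2^{j+1}\}$. For $x\in I_{j}$ and $m=2^{j}$, Markov's inequality gives $\Pr(A_{m}>x)\leq\theta$. So, for large $j$, the minimum in \eqref{H} is its second term. By using \eqref{HJ} and \eqref{cheb}, we get
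\begin{equation*}
\frac{\bar G(x)}{r}\leq\bar F((1-2\eta)x)+\frac{4\theta}{\eta^{3}}\frac{\E((T\wedge x)^{2})}{x^{2}}+\frac{\eps_{j}}{2^{j}}.
\end{equation*}
Note that $\int_{0}^{y}x^{-2}(T\wedge x)^{2}\mathrm{d}x\leq2(T\wedge y)$ and that $2^{-j}x\leq2\ell_{F}(x)/\theta$ on $I_{j}$. On integrating up to $y$, we obtain
\begin{equation*}
\frac{\ell_{G}(y)}{r}\leq C+\Big(\frac{1}{1-2\eta}+\frac{8\theta}{\eta^{3}}\Big)\ell_{F}(y)+\frac{2}{\theta}\sum_{j:I_{j}\neq\emptyset}\eps_{j}\,\ell_{F}(y\wedge\sup I_{j}).
\end{equation*}
As $\ell_{F}(y)\to\infty$, the last sum is $o(\ell_{F}(y))$ by dominated convergence. Now, let $\theta\downarrow0$, $\eta\downarrow0$ and $r\downarrow\rho$ in this order. Finally, as $\ell_{F}(y)\to\infty$, a limit of $\bar G/\bar F$ is also the limit of $\ell_{G}/\ell_{F}$.
\end{proof}

Let $B_{n}=(S_{1}+1)+\dots+(S_{n}+1)$. The added ones will provide the negative drift in Lemma \ref{reduce}.
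\begin{proposition}\label{sums}
For $r'>\rho$ and $\eta'>0$, there is a summable sequence $\{d_{j}\}_{j\geq0}$ such that
\begin{equation*}
\Pr(B_{n}>x)\leq(1+\eta')\Pr(A_{\lceil r'n\rceil}>x)+d_{j},\quad 2^{j}\leq n<2^{j+1},\ x\in\mathbb{R}.
\end{equation*}
\end{proposition}
\begin{proof}
Only large $n$ need be considered. For bounded $S$, the result follows from $A_{n}/n\to\infty$. So, let $S$ be unbounded. Fix $r\in(\rho,r')$, a small $\eta\leq1/8$ and $v=\min\{v_{0},\eta^{2}\}$.

Let $s(w)=\inf\{y\geq0:\bar G(y)\leq w\}$, and let $\Pi$ be a Poisson process of intensity $t$ on $(0,\infty)$. Then, $\sum_{w\in\Pi}s(w)$ is the sum of a Poisson number, with mean $t$, of service times. For fixed $x$, let $\psi(t)$ be the probability that it exceeds $x$.

For $N\geq1$, put $y=s(N/t)$ and $m=\lfloor rvt/N\rfloor$. By Proposition \ref{bounds}, there is $m_{0}\geq1$ such that $m\geq m_{0}$ implies $y>0$ and $\ell_{G}(y)\leq r\ell_{F}(y)$. Let $\eps(m)=\eps_{\lfloor\log_{2}m\rfloor}$ for $m\geq m_{0}$, and $\eps(m)=1$ otherwise. We claim that, for $0<\gamma\leq\eta/2$ and all $N$ larger than a constant depending on $\eta$,
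\begin{equation}\label{rec}
\psi(t)\leq\frac{\Pr(A_{\lceil(1+5\eta)rt\rceil}>x)+4N\eps(m)/v}{1-\eta}+2e^{-\gamma\eta N/2}\psi(te^{\gamma}).
\end{equation}
This is trivial for $m<m_{0}$. So, let $m\geq m_{0}$ and put $g=t\ell_{G}(y)$. Note that $g\geq Ny$.

{\it Step 1: the services.} Let $0\leq f\leq1$ and $X=\sum_{w\in\Pi}f(w)$, with $N\leq\E X<\infty$. The Poisson law of intensity $te^{\gamma f}$ has density $\exp(\gamma X-t\int(e^{\gamma f}-1))$ with respect to the law of $\Pi$. As $e^{\gamma f}-1\leq(\gamma+\gamma^{2})f$, this density is at least $e^{\gamma\eta N/2}$ on $\{X>(1+\eta)\E X\}$. The new intensity is at most $te^{\gamma}$. Hence,
\begin{equation*}
\Pr\Big(\sum_{w\in\Pi}s(w)>x,\ X>(1+\eta)\E X\Big)\leq e^{-\gamma\eta N/2}\psi(te^{\gamma}).
\end{equation*}
We use this for the indicator of $(0,N/t)$ and for $f=(s\wedge y)/y$. Since $s=s\wedge y+(s-y)^{+}$, it gives
\begin{equation}\label{step1}
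\psi(t)\leq\Pr(\Sigma>x)+2e^{-\gamma\eta N/2}\psi(te^{\gamma}),\quad
\Sigma=(1+\eta)g+\sum_{i\leq(1+\eta)N}(\xi_{i}-y).
\end{equation}
Here, the $\xi_{i}\geq y$ are iid copies of $\xi=s(w)$, with $w$ uniform on $(0,N/t)$.

{\it Step 2: the arrivals.} Let $v'=mN/(rt)\in[v/2,v]$. Take $M=\lceil(1+4\eta)N/v'\rceil$ independent groups of $m$ inter-arrival times. Then, $M\leq4N/v$ and $Mm\leq(1+5\eta)rt$. Call a group {\it high} if its sum lies in the top fraction $v'$ of its law, with an atom split at random if necessary. By \eqref{H}, for $z\geq0$,
\begin{equation*}
\Pr(\text{high},\,A_{m}>z)\geq\min\{v',m\bar G(z)/r\}-\eps(m)=v'\Pr(\xi>z)-\eps(m).
\end{equation*}
So, we can attach to each high group a variable whose conditional law is that of $\xi$, with $\Pr(\text{high},\,A_{m}<\xi)\leq\eps(m)$.

For a group, let $Y=\sum(T_{i}\wedge y)$. Put $V=y$ if it is high and $V=Y$ otherwise. Outside an event of probability at most $M\eps(m)$, we have
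\begin{equation}\label{lower}
A_{Mm}\geq\sum_{\text{all groups}}V+\sum_{\text{high groups}}(\xi-y).
\end{equation}
Given which groups are high and all the $V$, the attached variables are iid copies of $\xi$.

Note that $\E Y=m\ell_{F}(y)\geq v'g/N\geq v'y$. Also, $((Y-y)^{+})^{2}\leq\sum_{i\neq l}(T_{i}\wedge y)(T_{l}\wedge y)$, and the right side has mean at most $(\E Y)^{2}$. By the Cauchy--Schwarz inequality,
\begin{equation*}
\E V\geq\E Y-\E((Y-y)^{+};\text{high})\geq(1-\eta)\E Y.
\end{equation*}
Moreover, $\E(V^{2})\leq(\E Y)^{2}+y\E Y+v'y^{2}\leq3(\E Y)^{2}/v'$. So, $\sum V$ has mean at least $(1+2\eta)g$, and the number of high groups has mean at least $(1+4\eta)N$. In both cases, the variance is at most $4/N$ times the squared mean. For large $N$, with probability at least $1-\eta$, they exceed $(1+\eta)g$ and $(1+\eta)N$, respectively. Thus, \eqref{lower} gives $(1-\eta)\Pr(\Sigma>x)\leq\Pr(A_{Mm}>x)+M\eps(m)$. Along with \eqref{step1}, this proves \eqref{rec}.

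{\it Step 3: iteration.} Start from $t=(1+\eta)n$. At the $l$th step, $l\geq0$, use \eqref{rec} with $\gamma=\eta2^{-l-1}$ and $N=2^{l}N_{0}$, where $N_{0}$ is so large that \eqref{rec} holds and $2e^{-\eta^{2}N_{0}/4}\leq\eta$. The intensities stay below $te^{\eta}$. Hence,
\begin{equation*}
\psi(t)\leq\frac{\Pr(A_{\lceil(1+5\eta)e^{\eta}rt\rceil}>x)}{(1-\eta)^{2}}+C\sum_{l=0}^{\infty}(2\eta)^{l}\eps(m^{(l)}),
\end{equation*}
where $m^{(l)}$ is the integer part of a number within a constant factor of $2^{j-l}$. The maximum of $\eps(m^{(l)})$ over $2^{j}\leq n<2^{j+1}$, summed over $j$, is at most $C(l+1)$. So, the last term is bounded by a summable sequence in $j$, uniformly in $x$.

Finally, $\psi(t)$ is at least $\Pr(S_{1}+\dots+S_{n}>x)$ times the probability that a Poisson variable of mean $t$ is at least $n$. Also,
\begin{equation*}
\Pr(A_{l+\lceil\eta n\rceil}>x+n)\geq\Pr(A_{l}>x)\Pr(A_{\lceil\eta n\rceil}\geq n).
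\end{equation*}
Both extra factors tend to one. The result follows on choosing $\eta$ with $(1+5\eta)(1+\eta)e^{\eta}r+\eta<r'$ and $(1-\eta)^{-2}<1+\eta'$.
\end{proof}

\subsection{Matching of blocks}
Let $\rho<1$. Fix $r\in(\rho,1)$ and positive integers $a<b$ and $L\geq2$ such that $r(1+2^{1-L})<a/b$. A {\it cell} consists of $b$ service times and $a$ inter-arrival times, and a {\it block of level $j$} consists of $2^{j}$ cells. Let $\beta_{*}=1/(32a)$ and
\begin{equation*}
Q_{m}(v)=\inf\{x:\Pr(B_{bm}>x)\leq v\}.
\end{equation*}
\begin{lemma}\label{margin}
There are $\kappa\in(0,1]$ and a positive summable sequence $\{\beta_{j}\}$ with the following property. For large $j$, if $2^{j-1}\leq m\leq m'\leq2^{j}$, $m'-m\leq2^{j-L}$ and $\beta_{j}\leq v\leq1-\beta_{*}$ then
\begin{equation}\label{M}
\Pr(B_{bm'}>x)\geq v\quad\text{implies}\quad\Pr(A_{am}>x)\geq(1+\kappa)v.
\end{equation}
In particular, $\Pr(A_{am}\geq Q_{m'}(v))\geq(1+\kappa)v$.
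\end{lemma}
\begin{proof}
Let $p=\Pr(A_{\lceil rbm'\rceil}>x)$. For large $j$, the ratio $am/\lceil rbm'\rceil$ exceeds a constant greater than one. By \eqref{gain}, $\Pr(A_{am}>x)\geq p+\kappa_{0}p(1-p)$ for a constant $\kappa_{0}\in(0,1]$, and the right side increases with $p$. Let $\kappa=\kappa_{0}\beta_{*}/2$, and choose $\eta>0$ with $(1-2\eta)(1+2\kappa)\geq1+\kappa$. By Proposition \ref{sums}, $\Pr(B_{bm'}>x)\leq(1+\eta)p+\eta\beta_{j}$ for a positive summable $\{\beta_{j}\}$. So, the hypothesis in \eqref{M} gives $p\geq(1-2\eta)v$, and the conclusion follows. For the last claim, let $x\uparrow Q_{m'}(v)$.
\end{proof}

Let $x_{j}=Q_{2^{j}}(\beta_{j})$ and $q_{j}=Q_{2^{j}}(1/2)$. We consider levels $j\geq j_{0}$, and we allow some dyadic blocks to carry a {\it flag}. A flag at level $j$ grants a credit $q_{j}$, which will be paid in the next subsection.

For a block, let $B$ be the sum of its $S_{i}+1$ and let $A$ be the sum of its inter-arrival times. Let $\hat A$ be $A$ plus the credits of all its flagged dyadic sub-blocks, itself included. The block is {\it good} if $B\leq\hat A$. Its {\it pieces} are its maximal flagged dyadic sub-blocks, together with the sub-blocks of level $j_{0}$ that lie in no flagged one. They partition the block.

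\begin{proposition}\label{match}
For some $j_{0}$, there are laws $\pi_{j}$, $j\geq j_{0}$, of a block of level $j$ with flags, such that the following hold.

\noindent(a) The service times are iid with law $G$.

\noindent(b) Let $\Lambda_{j}$ be the law of the inter-arrival times and flags. Then, $\Lambda_{j_{0}}$ is obtained from iid variables with law $F$, and $\Lambda_{j}$, $j>j_{0}$, from two independent halves with law $\Lambda_{j-1}$, by flagging the whole block with a probability that depends on its content. The unconditional probabilities $p_{j}$ of this flag satisfy $\sum_{j\geq j_{0}}p_{j}\leq1/(16a)$.

\noindent(c) Almost surely, $\hat A\geq B\wedge x_{j}$, and all pieces are good if the block is good. In particular, the block is good with probability at least $1-\beta_{j}$.
\end{proposition}
\begin{proof}
At level $j_{0}$, let $A$ and $B$ be the upper $w$-quantiles of their laws for the same uniform variable $w$, and flag the block if $w>1-\beta_{*}$. By \eqref{M}, $A\geq B$ for $\beta_{j_{0}}\leq w\leq1-\beta_{*}$, and $A\geq x_{j_{0}}$ for smaller $w$. For larger $w$, we have $B\leq q_{j_{0}}$. So, (c) holds with $p_{j_{0}}=\beta_{*}$.

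Let $j>j_{0}$, $\nu=\pi_{j-1}\otimes\pi_{j-1}$ and $\beta=2\beta_{j-1}+\beta_{j}$. The event $E$ that some half is not good has $\nu(E)\leq\beta$. Under $\nu$, the inequality $B>\hat A$ implies that $E$ occurs and that $\hat A\geq x_{j-1}$. We shall find a measure $\mathcal{M}$ of small mass such that $\nu|_{E}\leq\mathcal{M}\leq\nu$ and
\begin{equation}\label{hall}
\mathcal{M}(\hat A+q_{j}>x)\geq\mathcal{M}(B>x),\quad x<x_{j}.
\end{equation}
By \eqref{hall}, the service marginal of $\mathcal{M}$ and its marginal on inter-arrival times and flags can be coupled anew so that $\hat A+q_{j}\geq B\wedge x_{j}$. We flag this new coupling, leave $\nu-\mathcal{M}$ unflagged, and let $\pi_{j}$ be their sum. This gives (a), (c) and the structure in (b), with $p_{j}$ equal to the mass of $\mathcal{M}$.

The difference of the two sides of \eqref{hall} is
\begin{equation}\label{flux}
\mathcal{M}(B\leq x<\hat A+q_{j})-\mathcal{M}(\hat A+q_{j}\leq x<B).
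\end{equation}
Its second term is at most $\beta$, and vanishes for $x<x_{j-1}+q_{j}$.

Let $\Delta=2^{L}\sum_{l=1}^{L-1}p_{j-l}$ if $j\geq j_{0}+L$, and $\Delta=1$ otherwise. Put
\begin{equation*}
u=\min\{1/2,\,2(\beta+\Delta)/\kappa\},\quad v=\sqrt{u\beta/\kappa}.
\end{equation*}
For large $j_{0}$, we have $\beta/\kappa\leq v\leq u$. Let $\nu^{[w]}$ be a part of $\nu$ of mass $w$ on which $A$ is largest. For $x<x_{j}$, we have $\nu(B>x)>\beta_{j}$, and there are three cases.

{\it Case 1: $\nu(B>x)\leq v$.} By \eqref{M}, $\nu^{[v]}(A>x)\geq\nu(B>x)$. So, \eqref{hall} holds at $x$ if $\mathcal{M}\geq\nu^{[v]}$.

{\it Case 2: $v<\nu(B>x)\leq u$.} By \eqref{M}, $\nu^{[2u]}(A>x)\geq(1+\kappa)\nu(B>x)$. Thus, $\nu^{[2u]}(B\leq x<A)\geq\kappa v$. So, \eqref{flux} is nonnegative if $\mathcal{M}\geq\frac{\beta}{\kappa v}\nu^{[2u]}$. The latter measure has mass $2v$.

{\it Case 3: $\nu(B>x)>u$}, that is, $x<Q_{2^{j}}(u)$. We may assume that $x\geq x_{j-1}+q_{j}$. Then, $u<1/2$, and so $j\geq j_{0}+L$. Let $y_{i}=Q_{i2^{j-L}}(u)$ for $2^{L-1}\leq i\leq2^{L}$. The first of these is at most $x_{j-1}$ and the last exceeds $x$. Hence, $y_{i}+q_{j}\leq x<y_{i+1}+q_{j}$ for some $i$, and
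\begin{equation*}
E_{i}=\{B\leq y_{i}+q_{j},\ A\geq y_{i+1}\}\subset\{B\leq x<\hat A+q_{j}\}.
\end{equation*}
Consider first $2^{L}$ independent blocks with law $\pi_{j-L}$. By Lemma \ref{margin}, the first $i$ of them together have $B\leq y_{i}$ and $A\geq y_{i+1}$ with probability at least $\kappa u$. Independently, the others together have $B\leq q_{j}$ with probability at least $1/2$. When flags are ignored, $\pi_{l}$ and $\pi_{l-1}\otimes\pi_{l-1}$ differ by at most $p_{l}$ on any event. Therefore, $\nu(E_{i})\geq\kappa u/2-\Delta=\beta$. So, it is enough that $\mathcal{M}$ dominates a part of $\nu|_{E_{i}}$ of mass $\beta$, for each $i$.

Let $\mathcal{M}$ be the least measure dominating $\nu|_{E}$ and the parts of $\nu$ named in these cases. Then,
\begin{equation*}
p_{j}\leq(1+2^{L})\beta+3v\leq C(\beta+\sqrt{\beta\Delta}).
\end{equation*}
Let $P=\sum_{j_{0}<j\leq J}p_{j}$ and $\Gamma=\sum_{j\geq j_{0}}\beta_{j}$. By the Cauchy--Schwarz inequality, $P\leq C\Gamma+C\sqrt{\Gamma(1+P)}$, where $C$ depends only on $L$ and $\kappa$. So, for large $j_{0}$, we have $P\leq\beta_{*}$ for every $J$. This completes the proof of (b).
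\end{proof}

\subsection{Construction of the stable coupling}
Good blocks alone do not give stability, because an inter-arrival time cannot absorb work that arrives after it. So, we assemble the inter-arrival times of Proposition \ref{match} from actual ones lying further to the right.

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Let $T_{0},T_{1},\dots$ be iid with law $F$. Place the customers $bl,\dots,bl+b-1$ in cell $l$. Call the first $a$ of their inter-arrival times {\it main} values and the last one the {\it spare} value of the cell. A {\it request} starting at a cell reads, from left to right, the spare values from that cell onwards that have not yet been read. It stops according to the values it has read and auxiliary randomness. Its size is the number of values read. At any time, given everything used so far, the unread spare values are iid with law $F$.

{\it Step 1: rearrangement.} Fix $J>j_{0}$. At stage $j$, $j_{0}\leq j\leq J$, we fill the first $3\cdot2^{J}-2^{j+1}$ cells with iid blocks of law $\Lambda_{j}$. Flags are always added by the rule in Proposition \ref{match}(b), with independent randomness.

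At stage $j_{0}$, block $i$ receives the main values of block $i+1$, and flags are added. At a stage $j>j_{0}$, we join the previous blocks in pairs and add flags of level $j$. This gives iid input blocks with law $\Lambda_{j}$. The output block $i$ is
\begin{itemize}
\item input block $i+1$, if that block is flagged;
\item input block $i$, if neither of the input blocks $i$ and $i+1$ is flagged;
\item a new block otherwise. To get it, a request starts just after block $i$, reads groups of $a2^{j}$ values, and adds flags to each group, until it finds one with no flag at level $j$.
\end{itemize}
No input block is used twice. Given the input flags of level $j$, the outputs are independent, and output $i$ has the law $\Lambda_{j}$ conditioned on the flag status of input $i+1$. So, the outputs are iid with law $\Lambda_{j}$. By induction, an entry of a sub-block that is flagged, or is of level $j_{0}$, is an actual inter-arrival time from the right of that sub-block.

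Stage $J$ leaves one block with law $\Lambda_{J}$. We draw the service times of the first $2^{J}$ cells from their conditional law under $\pi_{J}$. They are iid with law $G$.

Next, we pay the credits. For each piece and each flagged sub-block of it, of level $j$ say, a request starts just after the piece. It reads groups of $a2^{j}$ values until a group has sum at least $q_{j}$. By Lemma \ref{margin}, each trial succeeds with probability at least $1/2$, as it does in the earlier requests.

A piece {\it owns} its entries and the values read for its credits. Different pieces own different inter-arrival times, and these lie to the right of their owner. With probability at least $1-\beta_{J}$, every piece owns a total at least equal to its sum of $S_{i}+1$.

{\it Step 2: requests do not travel far.} Fix $h\geq j_{0}$ and put $P_{h}=\sum_{j>h}p_{j}$. Call a request {\it small} if it is made at a stage $j\leq h$ or for a piece of level at most $h$, and {\it large} otherwise. The large requests have expected total size at most $2^{J}e_{h}$, where
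\begin{equation*}
e_{h}=6aP_{h}+2a\sum_{j\geq j_{0}}\min\{p_{j},P_{h}\}\to0\quad\text{as }h\to\infty.
\end{equation*}
For each $j\leq h$, consider the requests of stage $j$, and separately the small requests for credits $q_{j}$. In each family, the sizes are dominated by iid variables indexed by the blocks of level $j$, with mean at most $2a2^{j}p_{j}$. Each such request starts within $2^{h}$ cells of its block. The total mean size per cell is at most $4a\sum p_{j}\leq1/4$.

For a cell $s$, consider the event that some interval of more than $R$ cells contains $s$, and the small requests starting in it have total size at least half its length. Apply the strong law of large numbers to the finitely many families above, on both sides of $s$. It shows that this event has probability at most some $\omega_{h}(R)$, which does not depend on $s$ or $J$ and tends to zero as $R\to\infty$.

A {\it run} is a maximal interval of cells whose spare values have been read. Its length equals the total size of the requests starting in it. So, the runs in which large requests contribute at least half have expected total length at most $2^{J+1}e_{h}$. Hence, among any $2^{J}$ given cells, the expected fraction lying in runs longer than $R$ is at most $2e_{h}+\omega_{h}(R)$.

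{\it Step 3: most customers are served nearby.} Let $J>h$. Call a cell $l<2^{J}$ {\it regular} if
\begin{itemize}
\item at no stage $j>h$ is the input block containing $l$, or the next one, flagged;
\item the piece containing $l$ has level at most $h$;
\item the cell $s=l+2^{h+2}$ is not in a run longer than $R$.
\end{itemize}
The expected fraction of cells that are not regular is at most $3P_{h}+2e_{h}+\omega_{h}(R)$.

Let $l$ be regular, and let $l'$ be the last cell of the block of level $h$ containing it. The pieces meeting $[0,l]$ lie in $[0,l']$, so their credit requests start at or before $s$. Trace an entry in $[0,l']$ back through the stages. During the stages $j>h$, it stays in $[0,l']$ or comes from a request starting there. At a stage $j\leq h$, it moves at most $2^{j}$ cells to the right, or comes from a request starting within that distance. So, it is a main value from a cell up to $s$, or it was read by a request starting at or before $s$. Thus, everything owned by the pieces meeting $[0,l]$ lies in cells up to $s+R$.

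Put $R'=b(2^{h+2}+R+1)$. If all pieces are good and customer $n$ is in a regular cell, then on summing over the pieces that meet the customers $n',\dots,n$, we get
\begin{equation}\label{final}
\sum_{i=n'}^{n}(S_{i}+1)\leq\sum_{i=n'}^{n+R'}T_{i},\quad 0\leq n'\leq n.
\end{equation}

{\it Step 4: the limit.} Extend both sequences to $\mathbb{Z}$ by independent variables with laws $G$ and $F$, and move the origin to an independent uniform customer in $[0,b2^{J})$. The resulting laws have the required iid marginals, and so they are tight. Any weak subsequential limit as $J\to\infty$ is a stationary coupling. Finitely many of the inequalities \eqref{final} define a closed set. So, in the limit,
\begin{equation*}
\Pr\Big(\sum_{i=-n}^{0}(S_{i}+1)\leq\sum_{i=-n}^{R'}T_{i}\text{ for all }n\geq0\Big)\geq1-3P_{h}-2e_{h}-\omega_{h}(R).
\end{equation*}
The coupling does not depend on $h$ or $R$. On letting $R\to\infty$ and then $h\to\infty$, we see that $\sum_{i=-n}^{-1}(S_{i}+1-T_{i})$ is almost surely bounded above. The result follows from Lemma \ref{reduce}.
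\end{proof}

\subsection{Load of time-changed Erlang queues}
We now return to the laws in Section \ref{tc}.
\begin{theorem}\label{erlang}
(i) For any clock of infinite mean, the laws in \eqref{erl} have load $\rho=\lambda/\mu$.

\noindent(ii) Let the inter-arrival law in \eqref{erl} use the clock \eqref{mixed}, and let the service law use another such clock with parameters $\alpha_{1}',\alpha_{2}',c_{1}',c_{2}'$. Then,
\begin{equation*}
\rho=\begin{cases}0,&\alpha_{2}'>\alpha_{2},\\ \lambda c_{2}'/(\mu c_{2}),&\alpha_{2}'=\alpha_{2},\\ \infty,&\alpha_{2}'<\alpha_{2}.\end{cases}
\end{equation*}
\end{theorem}
\begin{proof}
(i) Let $\sigma_{i}$ and $\tau_{i}$ be independent copies of $\sigma$ and $\tau$. The longest of $n$ services is at most their sum, which has the law of $D(\sigma_{1}+\dots+\sigma_{n})$. Hence,
\begin{equation*}
\delta_{n}(r)\leq\Pr(\sigma_{1}+\dots+\sigma_{n}>\tau_{1}+\dots+\tau_{\lceil rn\rceil}),
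\end{equation*}
which decays exponentially for $r>\lambda/\mu$. Conversely, $1-\E(e^{-zS})=z^{2}\int_{0}^{\infty}e^{-zy}\ell_{G}(y)\mathrm{d}y$, and likewise for $T$. By \eqref{erl}, the ratio of these two quantities tends to $\lambda/\mu$ as $z\downarrow0$. So, $\limsup\ell_{G}/\ell_{F}\geq\lambda/\mu$, and \eqref{sandwich} gives $\rho\geq\lambda/\mu$.

(ii) As $z\downarrow0$, we have $1-\E(e^{-zT})\sim c_{2}z^{\alpha_{2}}/\lambda$. By the Tauberian theorem (see Bingham {\it et al.} (1987), Corollary 8.1.7), $\bar F(x)\sim c_{2}x^{-\alpha_{2}}/(\lambda\Gamma(1-\alpha_{2}))$. Similarly, $\bar G(x)\sim c_{2}'x^{-\alpha_{2}'}/(\mu\Gamma(1-\alpha_{2}'))$. Now, apply Proposition \ref{bounds}.
\end{proof}

\begin{remark}
Thus, the time change attains the best possible threshold. For $\lambda>\mu$, no stationary coupling of the laws of the mixed time-changed Erlang queue gives stability, however many servers are added. For $c_{1}=0$, this applies to the fractional Erlang queue of Ascione {\it et al.} (2020).
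\end{remark}
\begin{remark}
The independence among service times cannot be dropped from Theorem \ref{main}(i). The time-changed $M/M/\infty$ queue is stable for all $\lambda$ and $\mu$, but its overlapping services share the jumps of the clock.
\end{remark}

\subsection{Two examples}
Both inequalities in \eqref{sandwich} can be strict. So, neither of the two ratios there can replace the series in \eqref{load}.
\begin{example}
Let $\Pr(T=2^{j})=2^{-j}$, $j\geq1$, and $S\overset{d}{=}0.6\,T$. Then, $\ell_{G}/\ell_{F}\to0.6$, but $\rho=1$. Indeed, $\rho\leq1$ by \eqref{sandwich}. For $r<1$, let $j$ be the least positive integer with $2^{j}\geq50n(j+1)$, and let $x=0.58\cdot2^{j}$. Then, $n2^{-j}$ is of order $1/\log n$, and $1-G(x)^{n}\sim n2^{1-j}$. As $\ell_{F}(2^{j})=j+1$, \eqref{HJ} and \eqref{cheb} give
\begin{equation*}
\Pr(A_{\lceil rn\rceil}>x)\leq\lceil rn\rceil2^{1-j}+\Pr(A_{n}>0.04\cdot2^{j})^{2}=(r+o(1))n2^{1-j}.
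\end{equation*}
So, $\delta_{n}(r)$ is at least of order $1/\log n$, and the series in \eqref{load} diverges.
\end{example}

\begin{example}\label{expairs}
For $j\geq2$, let $z_{j}=(j!)^{4}$, $w_{j}=(j!)^{-2}$, $\Pr(T=z_{j})=w_{j}$ and $\Pr(S=2z_{j})=w_{j}/j$. Put the remaining mass of both laws at $1$. Then, $\bar G(z_{j})/\bar F(z_{j})\to\infty$, but $\rho=0$. Indeed, two inter-arrival times equal to $z_{j}$ cover a service of size $2z_{j}$. So, for any $r>0$,
\begin{equation*}
\delta_{n}(r)\leq\sum_{j\geq2}\big(\min\{1,2nw_{j}/j\}-\Pr(X_{n,j}\geq2)\big)^{+},
\end{equation*}
where $X_{n,j}$ is binomial with parameters $\lceil rn\rceil$ and $w_{j}$. The $j$th term is at most $2nw_{j}/j$ and at most $Ce^{-rnw_{j}/2}$. For large $j$, it vanishes when $C/j\leq nw_{j}\leq j/4$. Hence, it contributes $O(j^{-2})$ to $\sum_{n}\delta_{n}(r)/n$.

On the other hand, no coupling with iid pairs $(S_{i},T_{i})$ makes the single server queue stable. Let $X=S_{1}-T_{1}$. For large $j$, we have $\Pr(X\geq z_{j})\geq w_{j}/(2j)$, so $\E X^{+}=\infty$. By Erickson (1973), a random walk with such steps is bounded above only if $\int_{0}^{\infty}(x/\E(X^{-}\wedge x))\Pr(X\in\mathrm{d}x)<\infty$. Here, $\E(X^{-}\wedge z_{j})\leq\ell_{F}(z_{j})\leq Cz_{j}w_{j}$, and so this integral diverges along with $\sum1/j$. Thus, dependence across different customers is necessary in Theorem \ref{main}(ii).
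\end{example}

\end{document}
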